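# Estimation of Selected Guarantee Times at No Cost: Threshold Rules, Matroids and Global Minimaxity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of size $n\ge2$ are drawn from $k$ exponential populations with unknown location parameters (guarantee times) and a common scale. Some populations are then selected on the basis of the sample minima. We ask when the effect of this selection can be removed exactly. The selected minima can be converted, at every known scale, into variables that have their unselected joint law conditionally on the selection if and only if the rule is a *threshold rule*. Selecting the $m$ smallest minima is an example. For unknown scale, any threshold rule of size $m$ and any convex loss of the scaled error (under mild conditions), we give a closed-form estimator of the total selected guarantee time that is minimax among all estimators. The minimax risk is the same as for $m$ populations named in advance. For any scale invariant rule repeated in many independent groups, we find the limiting minimax mean squared error per group. It follows, for $n\ge3$, that minimizing the sum of the minima over a family of $m$-sets leaves the minimax mean squared error unchanged for every number of groups if and only if the family is the set of bases of a matroid. For selection of the best populations we evaluate the limit explicitly. The exact minimax risk for a single selection of the best remains open.

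*AMS 2010 subject classifications:* 62F07 · 62F10 · 62C20 · 62B15 · 05B35

## 1. Introduction

An engineer who tests many components and withdraws the weakest wants to know how weak they really are. A designer who builds a network from the links with the smallest measured delays wants its true delay. In both cases the data that made the choice must also evaluate it, and selection has biased them.

For normal populations this bias has a price. The selected mean has no unbiased estimator (Putter and Rubinstein, 1968), and the natural estimator is not minimax for three or more populations (Sackrowitz and Samuel-Cahn, 1986). Intervals that condition on the selection (Lee et al., 2016) can have infinite expected length (Kivaranovic and Leeb, 2021). Current remedies allow for multiplicity (Andrews et al., 2024; Shi and Barber, 2026) or randomize the selection (Tian and Taylor, 2018; Bakshi et al., 2026).

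The two-parameter exponential model behaves differently. Misra and Singh (1993) found the uniformly minimum variance unbiased estimator (UMVUE) of the selected guarantee time for known scale, and Vellaisamy (2003) proved inadmissibility results for unknown scale. Our starting point is Masihuddin and Misra (2021). For two populations with unknown scale, they obtained the UMVUE and the minimax estimator within a linear class, after selection of either the best or the worst population. They asked for a global minimax estimator and for a treatment of $k$ populations.

In their calculations, the restricted minimax risk for the *worst* population equals the risk without selection. We show that this reflects an exact distributional fact: after such a selection, one can manufacture observations that have never been selected. We determine all rules for which this is possible. This answers both questions for the worst population, and for the $m$ worst, under general convex losses. It also leads to a statistical characterization of matroids.

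Several ingredients are due to others. The threshold structure of minimum weight matroid bases, and the resulting conditional independence, are in Janson and Sorkin (2013, Lemma 3.8 and Theorem 3.9). A related property appears in auction design as winner privacy (Milgrom and Segal, 2020). Our UMVUE is an instance of the $u,v$ method of Robbins (1988). Zhang (2005) proved the efficiency of such estimators in mixture models with a known kernel, and Theorem 5.1 is a minimax counterpart with unknown scale. To our knowledge, the regeneration theorems, the minimax estimator and the matroid characterization are new.

Section 2 formulates the problem. Section 3 characterizes the rules whose effect can be removed, and Section 4 derives the global minimax estimator. Section 5 treats general rules under repetition and proves the matroid characterization. Section 6 deals with selection of the best populations, and Section 7 lists what remains open.

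## 2. Preliminaries and Formulation

Let $X_{i1},\dots,X_{in}$, $i=1,\dots,k$, be independent samples with densities $\sigma^{-1}e^{-(x-\mu_i)/\sigma}I(x>\mu_i)$. Here $n\ge2$, $\mu\in\mathbb R^k$ and $\sigma>0$. We use the following notation.

- $X_i=\min_jX_{ij}$, $X=(X_1,\dots,X_k)$, $S=\sum_{i,j}(X_{ij}-X_i)$ and $T=S/n$.
- $\tau=\sigma/n$, $\nu=k(n-1)$, $Y_i=(X_i-\mu_i)/\tau$ and $V=T/\tau$.
- $W_1,\dots,W_\nu$ are the normalized spacings of the $k$ samples, divided by $n$.
- $x(B)=\sum_{i\in B}x_i$, $x_B=(x_i)_{i\in B}$, $z_+=\max(z,0)$, and $e_i$ is the $i$th unit vector.

The statistic $(X,T)$ is complete and sufficient, and the $Y_i$ are independent standard exponentials. The $W_j$ are independent exponentials with mean $\tau$, are independent of $X$, and have sum $T$. Hence $V\sim\mathrm{Gamma}(\nu)$ and

$$P(W_j>y\mid T)=(1-y/T)_+^{\nu-1}. \tag{2.1}$$

A *selection rule* is a Borel map $x\mapsto\hat B(x)$ into the nonempty subsets of $\{1,\dots,k\}$. We write $\hat B=\hat B(X)$. The rule has *size* $m<k$ if it always selects $m$ populations. The quantity to be estimated is the total selected guarantee time $\mu(\hat B)$, under the loss

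$$L\big((\delta-\mu(\hat B))/\tau\big).$$

The function $L$ is finite and convex, with $L(0)=0$ and $L(z)>0$ for $z\ne0$. For $L(z)=z^2$ this is $n^2$ times the loss of Masihuddin and Misra (2021). An estimator is *unbiased* if $E(\delta-\mu(\hat B))=0$ for all $(\mu,\sigma)$.

**Definition 2.1.** A rule is a *threshold rule* if for every $B$ there are Borel functions $t_i^B(x_{B^c})\in[-\infty,\infty]$, $i\in B$, such that for almost every $x$,

$$\hat B(x)=B\iff x_i<t_i^B(x_{B^c})\ \text{ for all } i\in B .$$

Its *margins* are $D_i=t_i^{\hat B}(X_{\hat B^c})-X_i\in(0,\infty]$, for $i\in\hat B$.

Let $\mathcal B$ be a nonempty family of $m$-sets. The *minimizing rule* of $\mathcal B$ selects the member with the smallest $X(B)$, with ties broken in a fixed order. The following are threshold rules, with the convention $\min\emptyset=\infty$.

(i) Selection of the $m$ smallest minima, with $t_i^B=\min_{j\notin B}x_j$.

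(ii) The minimizing rule when $\mathcal B$ is the set of bases of a matroid, such as the spanning trees of a graph. A basis is optimal exactly when no single exchange improves it, so $t_i^B=\min\{x_j:j\notin B,\ B-i+j\in\mathcal B\}$.

(iii) Backward elimination in an arbitrary $\mathcal B$. Examine the populations in decreasing order of $x_i$, and discard one whenever those remaining still contain a member of $\mathcal B$. The outcome is $B\in\mathcal B$ exactly when, for each $i\in B$, the set $(B-i)\cup\{j\notin B:x_j<x_i\}$ contains no member. Thus $t_i^B=\min_{B'\in\mathcal B,\,i\notin B'}\max_{j\in B'\setminus B}x_j$.

**Definition 2.2.** A rule is *regenerable* at the known scale $\tau$ if some randomized function $(X_i^*)_{i\in\hat B}$ of $X$, not depending on $\mu$, has the following property. For every $\mu$ and every $B$ with $P(\hat B=B)>0$, the conditional law of $X_B^*$ given $\hat B=B$ is the unconditional law of $X_B$.

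For such a rule, any estimator, test or confidence set designed for a prespecified $B$ can be applied to $X^*$. It then has exactly its usual distribution, conditionally on the selection.

## 3. Regeneration of the selected observations

The following lemma moves a truncation from an observation onto a spare variable.

**Lemma 3.1.** *Let $Y$ and $W$ be independent standard exponentials and let $0<\ell\le\infty$. Given $Y<\ell$, the variable $Y+(W-\ell+Y)_+$ is standard exponential.*

*Proof.* The case $\ell=\infty$ is trivial. Otherwise, on $\{0<y<\ell,\ w>0\}$ put

$$(y^*,w^*)=\big(y+(w-\ell+y)_+,\ \min(w,\ell-y)\big).$$

This map is the identity where $y+w\le\ell$. Elsewhere it equals $(2y+w-\ell,\ \ell-y)$, which has Jacobian $1$ and image $\{0<w^*<\ell<y^*+w^*\}$. It always preserves $y+w$. Hence it carries the measure $e^{-y-w}dy\,dw$ on $\{y<\ell\}$ to the same measure on $\{w^*<\ell\}$. Under the latter, $y^*$ is unconstrained. ∎

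**Theorem 3.1.** *A selection rule is regenerable at every scale if and only if it is a threshold rule. For a threshold rule, the variables*

$$X_i^*=X_i+(W_i-D_i)_+,\qquad i\in\hat B, \tag{3.1}$$

*have the required conditional law for every $\tau$. Given $\hat B$, they are independent of $X_{\hat B^c}$ and of $(W_j)_{j\notin\hat B}$.*

*Proof.* Take a threshold rule and condition on $\hat B=B$ and on $X_{B^c}$. The $Y_i$, $i\in B$, are then independent exponentials conditioned on $Y_i<\ell_i=(t_i^B-\mu_i)/\tau$, and $D_i/\tau=\ell_i-Y_i$. Since $\nu\ge k$, each $i$ has its own $W_i$. Lemma 3.1, applied to each coordinate, gives the assertions about (3.1). When $\tau$ is known the $W_i$ can be simulated, so the rule is regenerable.

Conversely, suppose the rule is regenerable at every scale. For bounded Borel $g$ let

$$P_ig(x)=\int_0^\infty g(x+\tau ye_i)e^{-y}dy,\qquad P_J=\prod_{i\in J}P_i .$$

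Then $(1-\tau\partial_i)P_ig=g$ in the sense of distributions. Also $E_\mu g(X)=P_{\rm all}\,g(\mu)$, where $P_{\rm all}=P_1\cdots P_k$.

Fix $B$, a nonempty $J\subseteq B$ and a real number $M$. Put $u=I(\hat B=B)$ and

$$g(x)=u(x)\,P(X_i^*>M\text{ for all }i\in J\mid X=x)\ \ge0 .$$

On the open set $\{\mu:\mu_i<M\text{ for } i\in J\}$, regenerability gives

$$P_{\rm all}\,g(\mu)=P_{\rm all}\,u(\mu)\prod_{i\in J}e^{(\mu_i-M)/\tau}.$$

Apply $\prod_{i=1}^k(1-\tau\partial_i)$ to both sides, and use $(1-\tau\partial_i)(e^{\mu_i/\tau}f)=-\tau e^{\mu_i/\tau}\partial_if$. Since $g\ge0$, we obtain $\prod_{i\in J}(-\partial_i)P_Ju\ge0$ on this set. As $M$ is arbitrary, the inequality holds on $\mathbb R^k$. Letting $\tau\to0$ gives

$$\prod_{i\in J}(-\partial_i)\,u\ge0\qquad\text{for every nonempty }J\subseteq B. \tag{3.2}$$

Let $u_r$, $r=1,2,\dots$, be standard mollifications of $u$. By (3.2) with $|J|\le2$, each $u_r$ is nonincreasing and supermodular in $x_B$. Since $0\le u_r\le1$, it follows that

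$$u_r(x\vee x')\ge u_r(x)+u_r(x')-1\qquad\text{whenever }x_{B^c}=x'_{B^c}.$$

The Borel set $U=\{x:u_r(x)\to1\}$ agrees with $\{\hat B=B\}$ up to a null set. For fixed $x_{B^c}$, its section is closed under lowering coordinates and under coordinatewise maxima.

Let $t_i^B(x_{B^c})$ be the supremum of the $i$th coordinate over this section, or $-\infty$ if the section is empty. This function is Borel, because the supremum may be taken over rational points. The two closure properties place the section between $\{x_i<t_i^B,\ i\in B\}$ and $\{x_i\le t_i^B,\ i\in B\}$. These two sets differ by a null set, so the rule is a threshold rule. ∎

**Remark 3.1.** Formula (3.1) does not involve $\sigma$. For a threshold rule of size $m$, put $T^*=T-\sum_{i\in\hat B}W_i$. Then, conditionally on $\hat B$,

$$\frac{\{X^*(\hat B)-\mu(\hat B)\}/m}{T^*/(\nu-m)}\sim F_{2m,\,2(\nu-m)} .$$

This yields exact conditional confidence intervals with unknown scale. They differ from those for a prespecified set only in having $\nu-m$ in place of $\nu$.

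### 3.1 Other lifetime distributions

Regeneration is not confined to the exponential law. The next result covers gamma and Weibull errors of shape at most one, Lomax errors, and all mixtures of exponentials.

**Theorem 3.2.** *Let $X_i=\mu_i+Y_i$, where the $Y_i>0$ are independent and have known densities that are log-convex on $(0,\infty)$. Then every threshold rule is regenerable.*

*Proof.* By the conditioning used in Theorem 3.1, it suffices to extend Lemma 3.1 to one such density $p$. Let $F$ be its distribution function, and let a hat denote the Laplace transform.

An integrable log-convex function on $(0,\infty)$ is nonincreasing. By a theorem of Hirsch (1975; see Schilling, Song and Vondraček, 2012, Section 11.2), the reciprocal of its Laplace transform is a Bernstein function. Thus

$$\Phi(z):=1/\hat p(z)=1+bz+\int_0^\infty(1-e^{-zy})\,\Pi(dy)$$

for some $b\ge0$ and some measure $\Pi\ge0$. For $x>0$ define the nonnegative measure

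$$\kappa_x=F(x)\delta_0+p*\big[b\,p(x)\delta_0+\{F(x)-F(x-y)\}\Pi(dy)\big].$$

By Tonelli's theorem, for $s>0$ and $z\ge0$,

$$\int_0^\infty e^{-sx}\hat\kappa_x(z)\,dx=\frac{\hat p(s)}s\Big[1+\hat p(z)\{\Phi(s+z)-\Phi(z)\}\Big]=\frac{\hat p(s)\,\hat p(z)}{s\,\hat p(s+z)} .$$

Taking $z=0$ shows that $\kappa_x$ is a probability measure for almost every $x$. Set $\kappa_x=\delta_0$ for the remaining $x$ and for $x=\infty$. Multiplying the display by $\hat p(s+z)$ and inverting in $s$ gives

$$\int_0^\ell e^{-zy}p(y)\,\hat\kappa_{\ell-y}(z)\,dy=F(\ell)\,\hat p(z).$$

This holds for every $\ell>0$, since both sides are continuous in $\ell$. It says that, given $Y<\ell$, adding to $Y$ a draw from $\kappa_{\ell-Y}$ produces the density $p$. We may therefore take $X_i^*$ to be $X_i$ plus an independent draw from the corresponding $\kappa_{D_i}$. ∎

## 4. A global minimax estimator under convex loss

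We return to exponential populations with unknown scale. Let $G\sim\mathrm{Gamma}(m)$ be independent of $V$. For a prespecified $m$-set $B$, the estimator $X(B)-cT$ has risk $EL(G-cV)$. Put

$$r_L=\inf_c EL(G-cV),$$

and assume that $r_L<\infty$. The function of $c$ is lower semicontinuous and coercive, so it has a minimizer $c_L$. We may take $c_L\ge0$, because $L(G-cV)\ge L(G)$ for $c<0$.

**Theorem 4.1.**

*(a) For every rule of size $m$, every estimator of $\mu(\hat B)$ has maximum risk at least $r_L$.*

*(b) For a threshold rule of size $m$, the estimator*

$$\delta_L=X(\hat B)+\frac T\nu\sum_{i\in\hat B}\Big(1-\frac{D_i}T\Big)_+^{\nu}-c_LT \tag{4.1}$$

*has risk at most $r_L$ for all $(\mu,\sigma)$, even conditionally on $\hat B$. It is therefore minimax among all estimators, and the minimax risk is $r_L$.*

*Proof.* (a) We use the classical device of nearly invariant priors. By sufficiency and convexity, it is enough to consider $\delta=X(\hat B)-c(X,T)T$. Its loss is $L(Y(\hat B)-c(X,T)V)$.

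Let $\log\tau$ be uniform on $[0,\Lambda]$ and, independently, let $\mu$ be uniform on $[0,M]^k$. Given $(Y,V)$, the vector $(\log T,X)$ has constant density $1/(\Lambda M^k)$ on its support. On the event

$$C_K=\{\max_iY_i\le K,\ |\log V|\le K\},$$

that support contains the fixed rectangle $[K,\Lambda-K]\times[Ke^\Lambda,M]^k$. Restrict the Bayes risk to $C_K$ and to this rectangle, and integrate over $(Y,V)$ first. Since the $Y_i$ are exchangeable, the Bayes risk is at least

$$\Big(1-\frac{2K}\Lambda\Big)\Big(1-\frac{Ke^\Lambda}M\Big)^k\min_c\phi_K(c),\qquad \phi_K(c)=E\big[L(Y_1+\dots+Y_m-cV);\,C_K\big].$$

Let $M\to\infty$ and then $\Lambda\to\infty$. The functions $\phi_K$ are continuous and coercive, and they increase to $EL(G-cV)$. Their sublevel sets are compact and nested, so their minima tend to $r_L$.

(b) Measure all quantities in units of $\tau$, condition on $\hat B=B$, and write $c=c_L$. The function

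$$h_X(t)=Y(B)+\frac t\nu\sum_{i\in B}(1-D_i/t)_+^\nu$$

is nondecreasing in $t$, and $\delta_L-\mu(B)=h_X(T)-cT$. Integrating (2.1) over $y>D_i$ shows that

$$h_X(T)=E[G^*\mid X,T],\qquad\text{where } G^*=X^*(B)-\mu(B).$$

By Theorem 3.1, $G^*\sim\mathrm{Gamma}(m)$.

Let $T'$ be a copy of $T$ that is independent of all the data. Since $h_X$ is nondecreasing, $c\ge0$ and $L$ is convex,

$$L(h_X(t)-ct)+L(h_X(t')-ct')\le L(h_X(t)-ct')+L(h_X(t')-ct)$$

for all $t,t'>0$. Indeed, the two arguments on each side have the same sum, and those on the right are at least as far apart. Given $X$, the variables $T$ and $T'$ are exchangeable. Taking expectations and then applying Jensen's inequality,

$$EL(h_X(T)-cT)\le EL(h_X(T)-cT')\le EL(G^*-cT')=r_L .\qquad∎$$

**Remark 4.1.**

(a) For squared error, $c_L=m/(\nu+1)$ and $r_L=m+m^2/(\nu+1)$. For $k=2$ and $m=1$, the minimax risk is $2/\{n(2n-1)\}$ in the units of Masihuddin and Misra (2021). This equals the maximum risk of their restricted minimax estimator $\min(X_1,X_2)-S/\{n(2n-1)\}$. That estimator is thus globally minimax.

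(b) In general, linear estimators do not suffice. Select the $m\ge2$ smallest minima, and consider $X(\hat B)-aT/\nu$ under squared error. At equal locations its scaled bias is $-a+o(1)$ as $k\to\infty$. When $m$ locations are far below the rest, its risk is, in the limit, at least $m+(m-a)^2$. Its maximum risk is therefore at least $(m+1)^2/4-o(1)$ for every $a$. The maximum risk of (4.1) tends to $m$.

## 5. The UMVUE and minimaxity under repeated selection

From now on $L(z)=z^2$, and the rule has size $m$ and is scale invariant: $\hat B(cx)=\hat B(x)$ for $c>0$. It need not be a threshold rule. Put $u_i(x)=I(i\in\hat B(x))$ and

$$A(x,y)=\sum_{i=1}^ku_i(x+ye_i),\qquad \delta_U=X(\hat B)-\int_0^\infty A(X,y)(1-y/T)_+^{\nu-1}dy .$$

This estimator is scale equivariant, so we compute at $\tau=1$ unless stated otherwise. For bounded or nonnegative $g$, a change of variable gives

$$E\int_0^\infty g(X+ye_i,y)e^{-y}dy=E\int_0^{Y_i}g(X,y)\,dy. \tag{5.1}$$

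Define

$$w(x)=\int_0^\infty A(x,y)e^{-y}dy,\qquad \epsilon_i=Y_iu_i(X)-\int_0^\infty u_i(X+ye_i)e^{-y}dy .$$

Then $\sum_i\epsilon_i=Y(\hat B)-w(X)$, and $E\epsilon_i=0$ by (5.1). Finally, let

$$v(\mu)=E\Big(\sum_i\epsilon_i\Big)^2,\qquad s(\mu)=E\int_0^\infty A(X,y)\,ye^{-y}dy=\frac12E\sum_{i\in\hat B}Y_i^2 .$$

The last equality also follows from (5.1). Both functions are bounded. Writing them as integrals over $x$ and using dominated convergence shows that they are continuous.

**Lemma 5.1.**

*(i) The estimator $\delta_U$ is the UMVUE of $\mu(\hat B)$. Its risk is*

$$v(\mu)+E\iint A(X,y)A(X,z)\,C_\nu(y,z)\,dy\,dz, \tag{5.2}$$

*where $C_\nu\ge0$, $\iint C_\nu=1/\nu$, and $\nu C_\nu\to yze^{-y-z}$ in $L^1((0,\infty)^2)$ as $\nu\to\infty$.*

*(ii) For $i\ne j$ we have $E\epsilon_i\epsilon_j=EH_{ij}H_{ji}$, where*

$$H_{ij}=\int_0^{Y_j}\{u_i(X)-u_i(X-ze_j)\}\,dz .$$

*Proof.* (i) Let $\zeta_y=(1-y/V)_+^{\nu-1}$. By (2.1) it has mean $e^{-y}$. The error of $\delta_U$ is

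$$\sum_i\epsilon_i-\int_0^\infty A(X,y)(\zeta_y-e^{-y})\,dy,$$

and the integral has conditional mean zero given $X$. This proves unbiasedness, and it proves (5.2) with $C_\nu(y,z)=\mathrm{Cov}(\zeta_y,\zeta_z)$. Completeness and the Rao–Blackwell theorem give the UMVUE property.

Since $\int\zeta_y\,dy=V/\nu$, we have $\iint C_\nu=1/\nu$. With primes denoting an independent copy,

$$2C_\nu(y,z)=E(\zeta_y-\zeta'_y)(\zeta_z-\zeta_z').$$

The product is nonnegative, because each $\zeta_y$ is nondecreasing in $V$.

By the central limit theorem, $\sqrt\nu(\zeta_y-e^{-y})$ converges in law to $ye^{-y}Z$, jointly in $y$, for a single standard normal $Z$. Fatou's lemma gives $\liminf\nu C_\nu(y,z)\ge yze^{-y-z}$. Both $\nu C_\nu$ and this bound integrate to one, so the convergence holds in $L^1$.

(ii) Expand $\epsilon_i\epsilon_j$, and use (5.1) to remove the factors $Y_i$ and $Y_j$. With $X'=X+ye_i+ze_j$, the four terms combine into

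$$E\iint\{u_i(X')-u_i(X'-ze_j)\}\{u_j(X')-u_j(X'-ye_i)\}\,e^{-y-z}\,dy\,dz .$$

Now apply (5.1) in coordinates $i$ and $j$. ∎

Consider $N$ independent groups of $k$ populations, with arbitrary location vectors $\mu^{(1)},\dots,\mu^{(N)}$ and one common unknown scale. Apply the rule in each group. Let $R_N$ be the minimax risk for estimating the sum of all $Nm$ selected guarantee times. This is an instance of our problem with $(k,m,\nu)$ replaced by $(Nk,Nm,N\nu)$.

**Theorem 5.1.** *For every scale invariant rule of size $m$,*

$$\lim_{N\to\infty}\frac{R_N}N=\sup_{\mu\in\mathbb R^k}\Big\{v(\mu)+\frac{s(\mu)^2}\nu\Big\},$$

*and the UMVUE is asymptotically minimax.*

*Proof. Upper bound.* In the combined problem, $A$ and $v$ are sums over the groups. Let $\xi_r=\int A(X^{(r)},y)ye^{-y}dy$. These variables are independent, lie in $[0,k]$, and have means $s(\mu^{(r)})$. By Lemma 5.1(i), the UMVUE has risk

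$$\sum_rv(\mu^{(r)})+\frac{E(\sum_r\xi_r)^2+o(N^2)}{N\nu}\le\sum_r\Big\{v(\mu^{(r)})+\frac{s(\mu^{(r)})^2}\nu\Big\}+o(N),$$

uniformly in the parameters.

*Lower bound.* We build a family of priors along which the scale and the marginal law of $X$ vary separately.

Let $\pi=\prod_i\pi_i$ be a product of normal densities, and put $\bar s=\int s\,\pi>0$. Let $f=\prod_if_i$ be the marginal density of $X$ under $\pi$ when $\tau=1$, so that $f_i+f_i'=\pi_i$. Take $\varphi\in C_c^\infty(\mathbb R^k)$ with $\int\varphi=0$, and put $c=\bar s/\nu$. For $0\le\eta\le\eta_0$ set

$$\tau_\eta=1-c\eta,\qquad f_\eta=f+\eta\varphi,\qquad \pi_\eta=\prod_i(1+\tau_\eta\partial_i)f_\eta .$$

For $0<\tau\le1$ we have $(1+\tau\partial_i)f_i=\tau\pi_i+(1-\tau)f_i\ge\tau\pi_i$. So, for small $\eta_0$, $\pi_\eta$ is a probability density and $f_\eta\ge f/2$. Convolution with the exponential density of mean $\tau$ inverts $1+\tau\partial_i$. Hence $X$ has density $f_\eta$ under the prior $\pi_\eta$ and the scale $\tau_\eta$.

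The exponential density $p$ of mean $\tau$ satisfies $xp(x)=\int_0^xp(x-y)e^{-y/\tau}dy$. The posterior mean of $X(\hat B)-\mu(\hat B)$ is therefore

$$\psi_\eta(x)=\frac1{f_\eta(x)}\sum_iu_i(x)\int_0^\infty f_\eta(x-ye_i)e^{-y/\tau_\eta}dy .$$

Let $b(\eta)$ be the expected posterior variance. By Fatou's lemma, $\liminf_{\eta\to0}b(\eta)\ge b(0)$. The function $h=\psi_0-w$ has mean zero under $f$, and

$$\int v\,\pi=b(0)+\int h^2f. \tag{5.3}$$

We have $f_\eta\,\partial_\eta\psi_\eta=\partial_\eta(\psi_\eta f_\eta)-\psi_\eta\varphi$, and both terms on the right are bounded in $L^1$. Also $\int\psi_\eta f_\eta=\iint A(x,y)e^{-y/\tau_\eta}f_\eta(x)\,dy\,dx$. It follows that $\gamma(\eta)=\int f_\eta\,\partial_\eta\psi_\eta$ is continuous, with

$$\gamma(0)=-\int h\varphi-c\bar s .$$

The Fisher information about $\eta$ in one group is the continuous function

$$\mathcal I(\eta)=\int\varphi^2/f_\eta+\nu c^2/\tau_\eta^2 .$$

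Now give $\eta$ a smooth density on $[0,\eta_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal J$. Given $\eta$, use the scale $\tau_\eta$ and draw the $\mu^{(r)}$ independently from $\pi_\eta$. Take any estimator with finite maximum risk, and write it as the sum of the selected minima minus a statistic $\hat\psi$. Since $\tau_\eta\le1$, its Bayes risk is at least

$$N\,Eb(\eta)+E\Big(\hat\psi-\sum_r\psi_\eta(X^{(r)})\Big)^2 .$$

We bound the last term by the van Trees argument (Gill and Levit, 1995). The $\eta$-score of the joint density of $\eta$ and the sufficient statistic has second moment $N\,E\mathcal I(\eta)+\mathcal J$. Integration by parts in $\eta$ shows that the product of this score with $\hat\psi-\sum_r\psi_\eta(X^{(r)})$ has expectation $N\,E\gamma(\eta)$. By the Cauchy–Schwarz inequality,

$$R_N\ge N\,Eb(\eta)+\frac{\{N\,E\gamma(\eta)\}^2}{N\,E\mathcal I(\eta)+\mathcal J}.$$

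Letting $N\to\infty$ and then $\eta_0\to0$ gives $\liminf R_N/N\ge b(0)+\gamma(0)^2/\mathcal I(0)$.

Since $f$ is smooth and positive, the ratios $\varphi/f$ are dense among the mean zero elements of $L^2(f)$. Let $\varphi/f\to h$. Then $-\gamma(0)$ and $\mathcal I(0)$ both tend to $\int h^2f+\bar s^2/\nu$. By (5.3),

$$\liminf_{N\to\infty} R_N/N\ge\int v\,\pi+\bar s^2/\nu .$$

Finally, let $\pi$ concentrate at an arbitrary $\mu$. ∎

### 5.1 A matroid characterization

Consider the minimizing rule of a family $\mathcal B$ of $m$-sets. Call two members *adjacent* if, for some $z\in\mathbb R^k$, they are the only minimizers of $z(B)$. Equivalently, their indicator vectors span an edge of the convex hull of the indicator vectors of $\mathcal B$. Let $\alpha$ be the largest value of $|B\setminus B'|$ over adjacent pairs, with $\alpha=1$ if $|\mathcal B|=1$.

By a theorem of Gelfand, Goresky, MacPherson and Serganova (1987), $\alpha=1$ if and only if $\mathcal B$ is the set of bases of a matroid. We first show that $\alpha$ controls the cost of selection, however many members $\mathcal B$ has.

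**Theorem 5.2.** *For the minimizing rule of any family of $m$-sets, the UMVUE has risk at most $\alpha m+m^2/\nu$ for all $(\mu,\sigma)$.*

*Proof.* Each $u_j$ is nonincreasing in $x_j$, so $A\le m$. By (5.2), it suffices to prove $v\le\alpha m$.

Almost surely $u_j=I(Y_j<\ell_j)$, where $\ell_j\in[0,\infty]$ is a function of the other coordinates. Then

$$\epsilon_j=(Y_j-1+e^{Y_j-\ell_j})\,u_j .$$

On $\{Y_j<\ell_j\}$, this is the conditional mean, given $X$, of the variable in Lemma 3.1 minus one. Hence $E\epsilon_j^2\le P(j\in\hat B)$, and $\sum_jE\epsilon_j^2\le m$.

For the cross terms, we may ignore indices that belong to no member of $\mathcal B$. Let $B_j$ be the best member containing $j$. If $j\in\hat B$, lowering $X_j$ does not change the selection, so $H_{ij}=0$. If $j\notin\hat B$, the selection changes only once, from $\hat B$ to $B_j$. These two sets are adjacent, and

$$H_{ij}=\ell_j\{u_i-I(i\in B_j)\}.$$

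Thus $H_{ij}H_{ji}=\ell_i\ell_j$ if $i\in B_j\setminus\hat B$ and $j\in B_i\setminus\hat B$, and it vanishes otherwise. Each $j$ has at most $\alpha-1$ such partners $i$. Using $2\ell_i\ell_j\le\ell_i^2+\ell_j^2$ and then $\ell^2e^{-\ell}\le1-e^{-\ell}$,

$$\sum_{i\ne j}E\epsilon_i\epsilon_j\le(\alpha-1)\sum_jE[\ell_j^2;\,j\notin\hat B]\le(\alpha-1)\sum_jP(j\in\hat B)=(\alpha-1)m .\qquad∎$$

For a prespecified $m$-set, the UMVUE has risk $m+m^2/\nu$. For prespecified sets in $N$ groups, the minimax risk is $Nm+N^2m^2/(N\nu+1)$. Exactly the matroids preserve these values.

**Theorem 5.3.** *Suppose that $\nu>2m$, which always holds if $n\ge3$. For the minimizing rule of a family $\mathcal B$ of $m$-sets, the following are equivalent.*

*(a) $\mathcal B$ is the set of bases of a matroid.*

*(b) The rule is regenerable at every scale.*

*(c) Some unbiased estimator of $\mu(\hat B)$ has risk at most $m+m^2/\nu$ for all $(\mu,\sigma)$.*

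*(d) $R_N=Nm+N^2m^2/(N\nu+1)$ for every $N$.*

*(e) $R_N/N\to m+m^2/\nu$.*

*Proof.* Example (ii) of Section 2 and Theorem 3.1 give (a)⇒(b). Under (b) the rule is a threshold rule, and so is its repetition. Theorem 4.1 then gives (d), which implies (e).

Theorem 5.2 gives (a)⇒(c). Under (c), adding the independent unbiased estimators from the $N$ groups gives $R_N\le N(m+m^2/\nu)$. Together with Theorem 4.1(a), this implies (e).

It remains to show that (e) fails when (a) fails. Take adjacent $B,B'$ with $a=|B\setminus B'|\ge2$, and let $z$ have exactly these minimizers. Fix $j\in B'\setminus B$ and put $\mu=Mz+\theta e_j$. As $M\to\infty$, the other members cease to compete, while $Mz$ does not affect the comparison of $B$ with $B'$. By dominated convergence, $v(\mu)$ and $s(\mu)$ tend to the values $v_\theta$ and $s_\theta$ for the family $\{B,B'\}$ at $\theta e_j$.

For this family, let $G=Y(B\setminus B')$ and $G'=Y(B'\setminus B)$, which are independent $\mathrm{Gamma}(a)$ variables. Put $D=|\theta+G'-G|$. Then $A(X,y)=m-a+aI(y<D)$, so

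$$s_\theta=m-aE[(1+D)e^{-D}].$$

On the event that $B$ is selected,

$$\sum_i\epsilon_i=\sum_{i\in B\cap B'}(Y_i-1)+G-a(1-e^{-D}).$$

Summing (5.1) over $B\setminus B'$ gives $E[Gg(G)]=aE\int_0^\infty g(G+y)e^{-y}dy$. Apply this conditionally on $G'$. With all expectations restricted to the event that $B$ is selected, we get

$$E[G(1-e^{-D})]=aE[1-(1+D)e^{-D}],\qquad E[G^2]=(a^2+a)E[1-(1+D)e^{-D}].$$

The same formulas hold for $G'$ on the event that $B'$ is selected. Adding the two cases,

$$v_\theta=m+E\big[(a^2-a)(1+D)e^{-D}-2a^2e^{-D}+a^2e^{-2D}\big].$$

Consequently,

$$v_\theta+\frac{s_\theta^2}\nu-m-\frac{m^2}\nu\ \ge\ a\Big(a-1-\frac{2m}\nu\Big)E[(1+D)e^{-D}]-2a^2E[e^{-D}]. \tag{5.4}$$

The first coefficient on the right is positive, since $a\ge2$ and $\nu>2m$.

The density of $G-G'$ is $q(|x|)e^{-|x|}$, where $q$ is a nonzero polynomial with nonnegative coefficients. For $\theta>K>0$,

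$$E[e^{-D};\,D\le K]\le2Ke^{-\theta}q(\theta+K),\qquad E[e^{-D}]\ge e^{-\theta}\int_0^\theta q(x)\,dx .$$

For each fixed $K$, the ratio of these two expectations therefore tends to zero as $\theta\to\infty$. Hence $E[De^{-D}]/E[e^{-D}]\to\infty$, and (5.4) is positive for large $\theta$. By Theorem 5.1, (e) fails. ∎

**Remark 5.1.** The factor $\alpha$ in Theorem 5.2 has the right order, even if biased estimators are allowed. Let $G\sim\mathrm{Gamma}(\alpha)$, let $\mathcal B$ consist of $\lceil1/P(G\le\alpha/2)\rceil$ disjoint blocks of size $\alpha$, and take $\mu=0$.

As $\alpha\to\infty$, Cramér's theorem shows that the second smallest block sum $t$ satisfies $t/\alpha\to1/2$ in probability. Given $t$, the gap $D$ between the two smallest sums has density proportional to $(1-x/t)^{\alpha-1}e^x$ on $(0,t)$. So $D$ is asymptotically standard exponential, and

$$\frac1\alpha\sum_i\epsilon_i=\frac{t-D}\alpha-(1-e^{-D})$$

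is asymptotically uniform on $(-\frac12,\frac12)$. Thus $v(0)\ge\alpha^2/13$ for large $\alpha$.

By Theorem 5.1, $R_N\ge\alpha\cdot N\alpha/14$ for large $N$. The $N$-fold family selects $N\alpha$ populations and has the same value of $\alpha$.

## 6. Results for estimation after selection of the best populations

The rule that selects the $m$ largest minima is not a threshold rule, so by Theorem 3.1 it is not regenerable at every scale. Under repetition, its cost can be computed exactly. Let $Y_{[1]}>\dots>Y_{[k]}$ be the ordered values of $k$ independent standard exponentials, and put

$$Q(y)=(y-1)^2+1-2e^{-y}.$$

**Theorem 6.1.** *For selection of the $m$ largest minima under squared error, the UMVUE is asymptotically minimax as $N\to\infty$, and*

$$\lim_{N\to\infty}\frac{R_N}N=\sum_{i=1}^mEQ(Y_{[i]})+\frac1{4\nu}\Big(\sum_{i=1}^mEY_{[i]}^2\Big)^2 .$$

*Proof.* Lowering $X_j$ can change $u_i$ only if $j\in\hat B$ and $i\notin\hat B$. Hence $H_{ij}H_{ji}=0$, and the $\epsilon_i$ are uncorrelated.

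We have $u_j=I(Y_j>\ell_j)$, where $\ell_j\ge0$ is a function of the other coordinates. Then $\epsilon_j=Y_j-1$ if $Y_j>\ell_j$, and $\epsilon_j=-e^{Y_j-\ell_j}$ otherwise. Therefore

$$E[\epsilon_j^2\mid\ell_j]=(\ell_j^2+2)e^{-\ell_j}-e^{-2\ell_j}=\int_{\ell_j}^\infty Q(y)e^{-y}dy,$$

and so $v(\mu)=E\sum_{i\in\hat B}Q(Y_i)$.

Since $Q'(y)=2(y-1+e^{-y})\ge0$, both $Q(y)$ and $y^2$ are increasing for $y>0$. Thus $v$ and $s$ are both largest when $\hat B$ picks the $m$ largest $Y_i$, which happens when all locations are equal. Now apply Theorem 5.1. ∎

**Remark 6.1.** For $m=1$, put $h_k=\sum_{j\le k}1/j$ and $M_k=h_k^2+\sum_{j\le k}1/j^2$. The limit is

$$M_k-2h_k+\frac{2k}{k+1}+\frac{M_k^2}{4k(n-1)} .$$

For $k=2$, the estimator $\delta_U$ is the UMVUE found by Masihuddin and Misra (2021). The limiting minimax risks per selection are then

$$\frac{11}6+\frac{49}{32(n-1)}\quad\text{for the best population},\qquad 1+\frac1{2(n-1)}\quad\text{for the worst}.$$

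## 7. Closing remarks

For exponential guarantee times, the threshold rules are exactly those whose effect can be removed at every scale. For these rules, selection does not change the minimax risk under the convex losses considered here, even when the scale is unknown. Exact minimization is such a rule for matroids. For any other family it raises the minimax mean squared error under enough repetition, provided $\nu>2m$. Backward elimination, by contrast, is free of this cost in every family, although it may select a worse set.

Three questions remain. First, for a single selection of the *best* population we have not found a global minimax estimator, since Theorem 6.1 settles that problem only in the limit of many selections. Second, Theorem 5.3 does not assert that a non-matroid raises the minimax risk already at $N=1$. Third, Theorem 3.2 gives only a sufficient condition on the error law, and it would be useful to know all the laws that admit regeneration.
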